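# A Short Proof of a Computable Tolerance for Inexact Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers the conjugate gradient method for a symmetric positive definite system, with inexact matrix-vector products and all other operations exact. Du, Haber, Karampataki and Szyld gave a computable tolerance for these products which keeps the gap between the true and the computed residual, after a prescribed number of steps, below a given level. We prove their theorem, with the same hypotheses and constants, from one known identity and one chain of inequalities. The earlier proofs of such tolerances first derive an a priori bound on the perturbed step length. We omit that stage by bounding each contribution to the gap in terms of itself. The same argument gives the energy-norm criterion of Gratton, Simon and Toint.

**1. Introduction.** In many large linear systems the coefficient matrix can only be applied by running another iterative method. Reduced Hessians of control problems governed by partial differential equations are one example, since each product requires a forward and an adjoint solve [2]. When the outer solver is the conjugate gradient method (CG), one would like to stop these inner solves early. The residual that CG updates then drifts away from the true residual, and one needs a rule for the inner accuracy that limits this drift.

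General analyses of inexact Krylov methods were given by Simoncini and Szyld [6] and by van den Eshof and Sleijpen [7]. They explain why the products may become less accurate as the iteration proceeds. For CG, Du, Haber, Karampataki and Szyld [2, Theorem 4.2] obtained a tolerance that can be evaluated before each product, once the smallest eigenvalue of the matrix is known. Their proof uses a tridiagonal relation among the search directions, a lemma with a tolerance involving the step length, and an estimate of that step length. The simplest argument of this kind that we know is due to Gratton, Simon and Toint [3, Lemmas 2.5 and 2.6], who work in the energy norm. It needs no tridiagonal relation, but it keeps the estimate of the step length.

Our aim is to remove this estimate as well. We read the definition of the step length as a linear equation, in which the new contribution to the gap appears as a perturbation. The tolerance of [2] then shows directly that this contribution is at most half of its allotted size plus half of itself.

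Section 2 contains the algorithm, the theorem and its complete proof. In section 3 we compare the proof with the earlier ones. In section 4 we repeat the argument in other norms, and section 5 has our conclusions.

**2. Inexact CG.** Let $A$ be a real symmetric positive definite matrix and let $\sigma=\sigma_{\min}(A)$, so that $(Ap,p)\ge\sigma\|p\|^2$ for every $p$. Unmarked norms are the Euclidean norm and the matrix norm it induces. We solve $Ax=b$ by the method of [2], in which the $j$th product is perturbed by a matrix $E_j$, not necessarily symmetric.

---

**Algorithm 1: inexact CG**

1. $p_0=\tilde r_0=b-Ax_0$
2. for $j=0,1,\dots$, as long as $\tilde r_j\neq0$, do
3. $\quad \hat q_j=(A+E_j)p_j$
4. $\quad \alpha_j=\|\tilde r_j\|^2/(\hat q_j,p_j)$
5. $\quad x_{j+1}=x_j+\alpha_jp_j$
6. $\quad \tilde r_{j+1}=\tilde r_j-\alpha_j\hat q_j$
7. $\quad \beta_j=\|\tilde r_{j+1}\|^2/\|\tilde r_j\|^2$
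8. $\quad p_{j+1}=\tilde r_{j+1}+\beta_jp_j$
9. end do

---

The true residual is $r_j=b-Ax_j$, and $\|r_m-\tilde r_m\|$ is called the residual gap. As in [2], we consider a run in which $m\ge1$ iterations have been carried out. In particular, $\tilde r_j$ and $p_j$ are nonzero for $j<m$.

THEOREM 2.1 (Du, Haber, Karampataki and Szyld). *Let $\epsilon>0$. If*

$$
\|E_j\|\le\min\left(\frac{\sigma}{2},\ \frac{\epsilon\,\sigma\,\|p_j\|}{2m\,\|\tilde r_j\|^2}\right),\qquad j=0,\dots,m-1, \tag{2.1}
$$

*then $\|r_m-\tilde r_m\|\le\epsilon$.*

*Proof.* Put $w_j=\alpha_jE_jp_j$. By steps 5 and 6, iteration $j$ subtracts $\alpha_jAp_j$ from the true residual and $\alpha_jAp_j+w_j$ from the computed one. Since $r_0=\tilde r_0$,

$$
r_m-\tilde r_m=w_0+\dots+w_{m-1}. \tag{2.2}
$$

Step 4 says that $\alpha_j(Ap_j,p_j)=\|\tilde r_j\|^2-(w_j,p_j)$. Using in turn $(Ap_j,p_j)\ge\sigma\|p_j\|^2$, this equation with the Cauchy–Schwarz inequality, and (2.1), we obtain

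$$
\|w_j\|\le\frac{\|E_j\|}{\sigma}\,\frac{|\alpha_j|\,(Ap_j,p_j)}{\|p_j\|}
\le\frac{\|E_j\|}{\sigma}\left(\frac{\|\tilde r_j\|^2}{\|p_j\|}+\|w_j\|\right)
\le\frac{\epsilon}{2m}+\frac{\|w_j\|}{2}. \tag{2.3}
$$

Hence $\|w_j\|\le\epsilon/m$, and the result follows from (2.2). $\square$

The theorem concerns the gap only. Neither here nor in [2] does it assert that $\tilde r_m$ becomes small.

We mention, although the proof does not use it, that under (2.1) the algorithm cannot break down while $\tilde r_j\ne0$. Indeed, $(\tilde r_j,p_j)=\|\tilde r_j\|^2$ holds for $j=0$. If it holds for $j$, then steps 4 and 6 give $(\tilde r_{j+1},p_j)=0$, and step 8 gives it for $j+1$. Thus $\tilde r_j\neq0$ implies $p_j\ne0$, and then $(\hat q_j,p_j)\ne0$ because $\|E_j\|<\sigma$.

**3. Comparison with earlier proofs.** The identity (2.2) is known. It is [3, Lemma 2.5]; see also [7], [1, section 3], and [4] for the analogous accumulation of rounding errors. In [2] it is derived from a matrix relation of the form $AP_m+G_m=P_{m+1}T_{m+1,m}$, which is not needed.

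The difference lies in what follows (2.2). The earlier arguments pass to

$$
\|r_m-\tilde r_m\|\le\sum_{j=0}^{m-1}|\alpha_j|\,\|E_j\|\,\|p_j\|,
$$

or to its energy-norm version, and must then deal with $\alpha_j$, which itself depends on $E_j$. In [1] it is assumed that $|\alpha_j|\|p_j\|$ obeys, up to a modest factor, the bound valid for exact products. The proofs in [2] and [3] need no such assumption, and proceed in three stages:

1. The perturbed denominator $((A+E_j)p_j,p_j)$ is bounded below by a positive quantity.
2. This bound is inverted to give an a priori bound on $\alpha_j$.
3. The result is substituted back and matched with the tolerance.

The chain (2.3) replaces all three. Its first two inequalities hold for any $E_j$ for which the step is defined, with no smallness condition and no information on the sign of $\alpha_j$. The hypothesis enters once, at the end, where each entry of the minimum in (2.1) bounds one of the two terms.

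The proof in [3] is already short, and it rests on the same elementary inequalities as ours. What we save is the intermediate estimate. Absorbing a term into the left-hand side is a standard device, familiar from perturbation bounds for linear systems [5, Chapter 7]. We claim only its use here in place of the bound on the step length.

**4. Other norms and tolerances.** Nothing in (2.3) is particular to the Euclidean norm. Let $\|\cdot\|_X$ be any norm, let $\|\cdot\|_{X'}$ be its dual, and write $\|E\|_{X',X}=\max_{p\ne0}\|Ep\|_{X'}/\|p\|_X$. Choose $\mu>0$ such that $(Ap,p)\ge\mu\|p\|_X^2$ for all $p$. Set $h_j=\|\tilde r_j\|^2/\|p_j\|_X>0$, where the numerator is still Euclidean.

PROPOSITION 4.1. *Suppose that $m$ iterations of Algorithm 1 have been carried out, and let $\delta_0,\dots,\delta_{m-1}>0$. If*

$$
\|E_j\|_{X',X}\le\frac{\mu\,\delta_j}{h_j+\delta_j},\qquad j=0,\dots,m-1, \tag{4.1}
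$$

*then $\|r_m-\tilde r_m\|_{X'}\le\delta_0+\dots+\delta_{m-1}$.*

*Proof.* Since $|(w_j,p_j)|\le\|w_j\|_{X'}\|p_j\|_X$, the chain (2.3) becomes

$$
\|w_j\|_{X'}\le\frac{\|E_j\|_{X',X}}{\mu}\,\bigl(h_j+\|w_j\|_{X'}\bigr)\le\delta_j\,\frac{h_j+\|w_j\|_{X'}}{h_j+\delta_j}.
$$

Multiplying by $h_j+\delta_j$ and cancelling $\delta_j\|w_j\|_{X'}$ leaves $h_j\|w_j\|_{X'}\le h_j\delta_j$. Now use (2.2). $\square$

The form of (4.1) is due to Gratton, Simon and Toint. Their Lemma 2.6 in [3] is the case $\|p\|_X=(Ap,p)^{1/2}$, $\mu=1$ and, in their notation, $\delta_j=\epsilon_\pi\|b\|_{A^{-1}}/\phi_{j+1}$ with $\sum_j1/\phi_j\le1$. For the Euclidean norm, with $\mu=\sigma$ and $\delta_j=\epsilon/m$, condition (4.1) is implied by (2.1), because $h_j+\delta_j\le2\max(h_j,\delta_j)$.

A scalar example with $m=1$ shows that the argument gives nothing away in the constants. Take $A=\sigma$, $x_0=0$, $b\neq0$ and $E_0=-t$ with $0<t<\sigma$. Then $h_0=|b|$ and

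$$
|r_1-\tilde r_1|=\frac{t\,|b|}{\sigma-t}.
$$

This is at most $\delta_0$ exactly when $t\le\sigma\delta_0/(h_0+\delta_0)$, which is (4.1). For $|b|=\epsilon$ and $t=\sigma/2$, condition (2.1) holds and every inequality in (2.3) is an equality.

**5. Conclusions.** For symmetric positive definite systems in which only the products are inexact, the tolerance of [2] follows from the identity (2.2) and the chain (2.3). Neither a relation among the search directions nor an a priori bound on the step length is required. The same two steps give the criterion of [3].
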